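\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\nSG}{\mathrm{nSG}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}[definition]{Condition}

\begin{document}

\title{A Short Proof of Concentration for Random Vectors\\ with SubGaussian Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note proves the martingale concentration inequalities of Jin, Netrapalli, Ge, Kakade and Jordan, without their dimension factor, by rounding each increment to plus or minus its norm. The passage from vectors to scalars consists of expanding one square and applying Jensen's inequality once.
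\end{abstract}

\section{Introduction}
Concentration for a real martingale with subGaussian increments is easy to prove, because the exponential of a sum is a product. The exponential of the norm of a vector sum has no such factorization. \citet{jin2019} get around this by embedding vectors into matrices and using Lieb's concavity theorem. Their main result (Lemma~6 there) concerns martingale differences $\X_i\in\R^d$ whose norms have subGaussian tails with predictable parameters $\sigma_i$. It gives an absolute constant $c$ such that, for fixed $\theta>0$, with probability at least $1-\delta$:
\begin{equation}\label{eq:source}
\Big\|\sum_{i=1}^n \X_i\Big\| \le c\,\theta\sum_{i=1}^n\sigma_i^2+\frac1\theta\log\frac{2d}{\delta}.
\end{equation}

We prove \eqref{eq:source} from first principles, with $c=5$ and with $2$ in place of $2d$. The idea is to replace a vector step $\X$ from a point $\x$ by a scalar step $\xi=\pm\norm{\X}$ from the point $\norm{\x}$. A suitable bias in the sign makes $\xi$ centered and preserves the squared distance to the origin on average. After that, only the scalar argument is needed.

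The contribution is the proof, since a dimension-free bound can already be extracted from \citet[proof of Theorem~3.2]{pinelis1994}. We borrow his hyperbolic cosine supermartingale, but need none of the differential estimates behind it. Our convexity step is closest to \citet[Lemma~6]{js2026}, who treat bounded increments.

\textbf{Organization}: Section~\ref{sec:nSG} handles a single step, and Section~\ref{sec:results} iterates it to obtain \eqref{eq:source} and its two corollaries. Section~\ref{sec:conc} compares the argument with earlier ones.

\section{Rounding a Norm SubGaussian Random Vector}\label{sec:nSG}
We work with the class of distributions introduced by \citet{jin2019}.
\begin{definition}
A zero-mean random vector $\X\in\R^d$ is called $\nSG(\sigma)$ when
\begin{equation*}
\Pr(\norm{\X}\ge t)\le 2e^{-\frac{t^2}{2\sigma^2}},\qquad\forall t>0.
\end{equation*}
For $\sigma=0$ this is read as $\X=0$ almost surely.
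\end{definition}

The first lemma is the textbook bound on the moment generating function (MGF) in dimension one; see \citet[Lemma~5.5]{vershynin2010}. We include a proof to keep the note self-contained.
\begin{lemma}[Scalar MGF]\label{lem:scalar}
If $\xi\in\R$ is zero-mean $\nSG(\sigma)$, then $\E e^{\theta\xi}\le e^{5\theta^2\sigma^2}$ for all $\theta\in\R$.
\end{lemma}
\begin{proof}
The case $\theta\sigma=0$ is trivial. Otherwise, replacing $(\xi,\sigma)$ by $(\theta\xi,|\theta|\sigma)$, we may take $\theta=1$. Using $e^z\le 1+z+\int_0^{|z|}te^t\,dt$ and then $t\le\sigma^2+\frac{t^2}{4\sigma^2}$, we get:
\begin{equation*}
\E e^{\xi}\le 1+\int_0^\infty te^t\,\Pr(|\xi|\ge t)\,dt
\le 1+2e^{\sigma^2}\int_0^\infty te^{-\frac{t^2}{4\sigma^2}}\,dt
=1+4\sigma^2e^{\sigma^2}\le e^{5\sigma^2}.\qedhere
\end{equation*}
\end{proof}

The second lemma carries this bound to every dimension with the same constant.
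\begin{lemma}[Vector step]\label{lem:step}
If $\X\in\R^d$ is zero-mean $\nSG(\sigma)$, then for all fixed $\x\in\R^d$ and $\theta\in\R$:
\begin{equation*}
\E\cosh(\theta\norm{\x+\X})\le e^{5\theta^2\sigma^2}\cosh(\theta\norm{\x}).
\end{equation*}
\end{lemma}
\begin{proof}
Write $\x=a\bu$ with $a=\norm{\x}$ and $\norm{\bu}=1$. Given $\X$, let
\begin{equation*}
\xi=\pm\norm{\X}\quad\text{with probabilities}\quad\frac12\Big(1\pm\frac{\la\bu,\X\ra}{\norm{\X}}\Big),
\end{equation*}
and let $\xi=0$ if $\X=0$. Then $|\xi|=\norm{\X}$ and $\E[\xi\mid\X]=\la\bu,\X\ra$. Hence $\xi$ is zero-mean $\nSG(\sigma)$, and
\begin{equation}\label{eq:square}
\norm{\x+\X}^2=a^2+2a\la\bu,\X\ra+\norm{\X}^2=\E[(a+\xi)^2\mid\X].
\end{equation}
The function $s\mapsto\cosh(\theta\sqrt s)=\sum_{k\ge0}\theta^{2k}s^k/(2k)!$ is convex on $[0,\infty)$, since each term is. Jensen's inequality in \eqref{eq:square}, followed by Lemma~\ref{lem:scalar}, gives:
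\begin{equation*}
\E\cosh(\theta\norm{\x+\X})\le\E\cosh(\theta(a+\xi))
=\frac{e^{\theta a}\,\E e^{\theta\xi}+e^{-\theta a}\,\E e^{-\theta\xi}}{2}
\le e^{5\theta^2\sigma^2}\cosh(\theta a).\qedhere
\end{equation*}
\end{proof}

\section{Martingales with Norm SubGaussian Increments}\label{sec:results}
The hypothesis is that of \citet{jin2019}. In particular, the parameters $\sigma_i$ may be random and unbounded.
\begin{condition}\label{cond:mart}
The random vectors $\X_1,\ldots,\X_n\in\R^d$ are adapted to a filtration $(\F_i)_{i=0}^n$. For each $i$, the parameter $\sigma_i\ge0$ is $\F_{i-1}$-measurable, and
\begin{equation*}
\E[\X_i\mid\F_{i-1}]=0,\qquad\Pr(\norm{\X_i}\ge t\mid\F_{i-1})\le2e^{-\frac{t^2}{2\sigma_i^2}},\quad\forall t>0.
\end{equation*}
We write $\bS_k=\sum_{i=1}^k\X_i$ and $V_k=\sum_{i=1}^k\sigma_i^2$.
\end{condition}

\begin{theorem}\label{thm:main}
Under Condition~\ref{cond:mart}, for any fixed $\theta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$:
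\begin{equation*}
\norm{\bS_n}\le5\theta V_n+\frac1\theta\log\frac2\delta.
\end{equation*}
\end{theorem}
\begin{proof}
Let $Z_k=e^{-5\theta^2V_k}\cosh(\theta\norm{\bS_k})$. Since $\bS_{k-1}$, $\sigma_k$ and $V_k$ are $\F_{k-1}$-measurable, Lemma~\ref{lem:step} applied to the conditional law of $\X_k$, with $\x=\bS_{k-1}$, gives $\E[Z_k\mid\F_{k-1}]\le Z_{k-1}$. Thus $\E Z_n\le Z_0=1$. By $e^z\le2\cosh z$ and Markov's inequality:
\begin{equation*}
\Pr\Big(\theta\norm{\bS_n}-5\theta^2V_n\ge\log\frac2\delta\Big)\le\Pr\Big(Z_n\ge\frac1\delta\Big)\le\delta.\qedhere
\end{equation*}
\end{proof}

This proves \eqref{eq:source}. Corollaries~7 and~8 of \citet{jin2019} now follow by choosing $\theta$ as they do.

\begin{corollary}[Fixed parameters]\label{cor:fixed}
Under Condition~\ref{cond:mart} with deterministic $\{\sigma_i\}$, for any $\delta\in(0,1)$, with probability at least $1-\delta$:
\begin{equation*}
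\norm{\bS_n}\le2\sqrt{5V_n\log\frac2\delta}.
\end{equation*}
\end{corollary}
\begin{proof}
If $V_n=0$, then $\bS_n=0$. Otherwise take $\theta=\sqrt{\log(2/\delta)/(5V_n)}$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Random parameters]\label{cor:random}
Fix $B>b>0$ and $\delta\in(0,1)$, and set $m=\lceil\log(B/b)\rceil$ and $\iota=\log(2m/\delta)$. Under Condition~\ref{cond:mart}, with probability at least $1-\delta$:
\begin{equation*}
\text{either}\quad V_n\ge B\quad\text{or}\quad\norm{\bS_n}\le7\sqrt{\max\{V_n,b\}\cdot\iota}.
\end{equation*}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with failure probability $\delta/m$ to each $\theta_j=\sqrt{\iota/(e^jb)}$, $j=1,\ldots,m$. With probability at least $1-\delta$, all $m$ bounds hold. On this event, suppose $V_n<B$ and let $W=\max\{V_n,b\}$. Since $b\le W<e^mb$, some $j\in\{1,\ldots,m\}$ satisfies $W\le e^jb\le eW$. Therefore:
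\begin{equation*}
\norm{\bS_n}\le5\theta_jW+\frac{\iota}{\theta_j}\le(5+\sqrt e)\sqrt{W\iota}\le7\sqrt{W\iota}.\qedhere
\end{equation*}
\end{proof}

For $B\ge eb$ we have $\iota\le2\big(\log\frac{2d}\delta+\log\log\frac Bb\big)$, which gives the form stated by \citet{jin2019}. That form tacitly requires $B/b$ to stay away from $1$, since its right-hand side vanishes when $\log(B/b)=\delta/(2d)$. The ceiling in the definition of $m$ removes this restriction.

\section{Conclusion}\label{sec:conc}
Apart from the scalar Chernoff argument, the proof of Theorem~\ref{thm:main} consists of the identity \eqref{eq:square} and Jensen's inequality. The earlier routes known to us all need a tail-to-MGF estimate like Lemma~\ref{lem:scalar}, so they differ from ours in how they handle vectors.

\begin{enumerate}
\item \citet{jin2019} use a matrix dilation, a matrix MGF bound and Lieb's theorem. Their trace exponential equals $2\cosh(\theta\norm{\bS_n})+d-1$, so the dimension in \eqref{eq:source} comes only from the zero eigenvalues of the dilation.

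\item \citet{pinelis1994} bounds the second derivative of $t\mapsto\cosh(\theta\norm{\x+t\X})$ and differentiates twice under the expectation. He then bounds the growth of this function along the segment and integrates the Taylor remainder. These four steps remain when his proof is specialized to Euclidean space, and the rounding replaces all of them. His method also covers $2$-smooth Banach spaces, which ours does not.

\item \citet{ks1991} construct a planar martingale with the same norms and increment norms as the given one; see \citet[Proposition~5.8.3]{kw1992} for discrete time. One then bounds its two coordinates separately. Matching the terms of the expanded square, as in \eqref{eq:square}, is also the idea of that construction. We match them only on average, so one dimension suffices and no second process or enlarged filtration is needed.

\item \citet{jn2008} smooth the norm, and \citet{cm2021} build an auxiliary scalar martingale. Both leave a second-order term that must be controlled separately. The identity \eqref{eq:square} leaves none.

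\item \citet[Lemma~6]{js2026} show, for a class of functions $f$ containing $\cosh$, that $f(\norm{\x+\X})$ is convex in $\la\bu,\X\ra$ when $\norm{\X}$ is fixed. The resulting chord inequality is our Jensen step. They extend it to a single affine majorant on a ball, which requires bounded increments. We use it at the random radius $\norm{\X}$ and read its weights as the conditional law of a centered scalar, in the spirit of the two-point comparison of \citet{hoeffding1963}. This is what allows unbounded increments, with no truncation or symmetrization.
\end{enumerate}

Finally, the proof uses nothing about $\R^d$ except its inner product, so it holds unchanged in any separable real Hilbert space.

\end{document}
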